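# Call Admission Control with Time-Varying Capacities in Trees of Rings Is as Hard as Independent Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Call admission control with advance reservations asks for a most profitable set of requests that a network can carry during the requested time intervals. Erlebach obtained ratio 18 for trees of rings with uniform, constant capacities and requests that overlap in time. He proposed studying capacities that vary over time, as they do once earlier reservations have been made. It is shown that this generalization is NP-hard to approximate within $n^{1-\varepsilon}$ for $n$ requests and every $\varepsilon>0$. The bound holds on a chain of triangles, for overlapping requests of equal bandwidth, duration and profit, when each edge deviates from a common capacity in at most one time slot. Some capacities must fall below the requested bandwidth, but an arbitrarily small fixed fraction suffices.

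Randomized algorithms show that the result is sharp. For equal bandwidths, they achieve a polylogarithmic ratio on trees. They do so on trees of rings if no capacity is below the bandwidth, or if capacities may be exceeded by a factor of 2. For every smaller factor the hardness persists. For equal bandwidths in trees of rings with $m$ edges, $T$ time slots and capacity ratio $R$, the approximation thresholds are $\sqrt m$, $T$ and $R$, up to $\varepsilon$ in the exponent and factors polylogarithmic in the input size.

## 1 Introduction

We study a network provider who collects requests for bandwidth ahead of time and then selects the ones to serve. A request names two nodes, a bandwidth, a time interval and a profit. If it is accepted, its bandwidth is reserved on one path for the whole interval. A user may submit several alternative requests, of which at most one is served.

Erlebach [Erl02] gave approximation algorithms for this problem in stars and, for uniform capacities and overlapping requests, in trees and trees of rings. His ratios are constant, or logarithmic in the ratio $R$ of the largest to the smallest capacity. His paper ends by proposing the generalization in which the capacity of an edge depends on time.

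In this paper, we determine how far the result for trees of rings extends in that direction. A single earlier reservation per edge is enough to encode an arbitrary independent set problem, even when all new requests ask for the same bandwidth. We complement this construction with algorithms showing that its parameters are essentially optimal and that its main ingredients are necessary.

### 1.1 Preliminaries and Problem Definitions

The network is a connected undirected graph $G$ with $m$ edges, and time consists of the slots $1,\dots,T$. A *point* is a pair $(e,t)$ of an edge and a slot. The input lists a rational capacity $B(e,t)>0$ for every point. The extreme capacities are $B_{\min}$ and $B_{\max}$, and $R=B_{\max}/B_{\min}$.

A *call* is a set of *instances*, its alternatives. Instance $i$ has two distinct end nodes, a bandwidth $b_i>0$, a nonempty interval of slots $J_i$, and a profit $p_i\ge0$. There are $n$ instances in total, and $b_{\max}$ is their largest bandwidth. When routed on a path $P$, instance $i$ *uses* the points $(e,t)$ with $e\in P$ and $t\in J_i$. The path is *admissible* for $i$ if all these points have capacity at least $b_i$. Instances without an admissible path are discarded, so $b_{\max}\le B_{\max}$.

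A solution selects and routes at most one instance per call. The *load* of a point is the total bandwidth of the selected instances using it. A solution has *congestion* $\alpha$ if no load exceeds $\alpha$ times the capacity, and it is *feasible* if it has congestion 1. The problem TGCA (time-varying general call admission) asks for a feasible solution of maximum profit. With capacities independent of $t$, it is the problem GCA of [Erl02].

A polynomial-time algorithm has ratio $\rho$ if its profit, or its expected profit if it is randomized, is at least the optimum divided by $\rho$. An algorithm that is allowed congestion is still compared with the best feasible solution.

A *cactus* is a connected graph in which every block is a single edge or a cycle (a *ring*). Trees are the cacti without rings, and *trees of rings* are those in which all blocks are rings. A *chain of triangles* has nodes $w_0,\dots,w_M$, where $w_{q-1}$ and $w_q$ are joined by a *direct edge* and by a *detour* of two edges through a new node.

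We put $s=n+m+T$. Logarithms are binary, and $\tilde O$ hides powers of $\log s$.

### 1.2 Motivation

A provider who processes requests in batches sees constant capacities only in the first batch. Later batches must fit into whatever the confirmed reservations have left. Thus TGCA is the problem to be solved in repeated use, even when all links are physically identical.

It is also natural to expect trees of rings to behave like trees, since deleting one edge per ring leaves a tree. In [Erl02] the two ratios are 18 and 10. With time-varying capacities and equal bandwidths, we find a polylogarithmic ratio for trees and an almost linear lower bound for trees of rings.

### 1.3 Summary of Results

Our main result, Theorem 1, is that TGCA with equal bandwidths on chains of triangles is NP-hard to approximate within $\mu^{1-\varepsilon}$, where $\mu$ is any of $n$, $\sqrt m$, $R$ and $T$. In particular, a ratio logarithmic in $R$ is impossible unless P = NP. The instances violate the *no-bottleneck assumption* $b_{\max}\le B_{\min}$, by a factor that can be any constant greater than 1. Theorem 2 treats arbitrary bandwidths with a common starting time. Theorem 3 supplies the upper bounds, allowing alternatives and arbitrary profits.

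Table 1 collects these results. Its lower bounds assume P ≠ NP, or NP ⊄ BPP for randomized algorithms. The new algorithms are randomized. A dash means that no bound is claimed here.

**Table 1:** Bounds for TGCA, with new results in bold.

| network | restriction | lower bound | ratio |
|---|---|---|---|
| line | equal bandwidths, no alternatives | – | $O(\log n)$ [EHR11] |
| tree | none | – | **Õ(log 2R)** |
| tree of rings | uniform constant capacities, overlapping instances | – | 18 [Erl02] |
| tree of rings | equal bandwidths | $\boldsymbol{\mu^{1-\varepsilon}}$ | **Õ(μ)** |
| tree of rings | equal bandwidths, congestion below 2 | $\boldsymbol{\mu^{1-\varepsilon}}$ | **Õ(μ)** |
| tree of rings | equal bandwidths, congestion 2 | – | **Õ(1)** |
| tree of rings | $b_{\max}\le B_{\min}$ | – | **Õ(1)** |
| tree of rings | equal starting times | $\boldsymbol{(\log R)^{1-\varepsilon}}$ | **Õ(log 2R)** |

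### 1.4 Related Work

We know of no earlier polynomial lower bound for TGCA in trees of rings. Advance reservations in lines, rings and trees were also studied by Lewin-Eytan, Naor and Orda [LENO02]. On a single edge, TGCA is unsplittable flow on a path. This problem has an approximation scheme without alternatives [GMW22] and an $O(\log n/\log\log n)$-approximation with them [GIU15]. On a line with equal bandwidths and no alternatives, TGCA is the problem of packing rectangles subject to capacities at points, for which Ene, Har-Peled and Raichel [EHR11] achieve ratio $O(\log n)$.

Polynomial lower bounds are known for much richer networks. Guruswami et al. [GKR+99] prove hardness $m^{1/2-\varepsilon}$ for disjoint paths in directed graphs, with one gadget for each pair of requests. Azar and Regev [AR01] use geometrically growing demands to obtain $m^{1-\varepsilon}$ for directed unsplittable flow. Closest in spirit is the work of Shepherd and Vetta [SV15]. They show that a slight violation of the no-bottleneck assumption makes single-sink unsplittable flow hard within $m^{1/2-\varepsilon}$, also in undirected graphs.

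From these papers we take the use of pair gadgets, of small capacities to forbid routes and, in Section 2.2, of geometric demands. Our new ingredient is a gadget in which one ring isolates an arbitrary pair among many calls of the same bandwidth.

The algorithms follow the plan of [Erl02]: solve a linear program, derive a set of routed instances, and partition it into feasible solutions. Randomized rounding [RT87] followed by the treatment of a sparse conflict graph appears in [CC09, CH12, EHR11]. The last of these also has a bicriteria result for packing points into rectangles that resembles our result for congestion 2. We further use recursive halving as in [AKS98] and heavy paths [ST83].

## 2 Call Admission in Chains of Rings

Both reductions start from a graph $\Gamma$ on the vertices $1,\dots,n$, with $n\ge2$. We use Zuckerman's theorem [Zuc07]: for every $\varepsilon>0$, approximating a maximum independent set of $\Gamma$ within $n^{1-\varepsilon}$ is NP-hard. In this section each call has one instance and profit 1, and call $k$ represents vertex $k$.

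### 2.1 Equal Bandwidths

We use intervals of equal length that are shifted against each other. A small capacity in an early slot then affects a prefix of the calls, and one in a late slot affects a suffix. With the two sides of a ring, a prefix and a suffix can be intersected to isolate one call $i$. The destinations are arranged so that a second call $j$ is the last one passing through the ring, and hence is a suffix by itself.

Fix a rational $\eta\in(0,1)$. Take a chain of $\binom n2$ triangles. Starting at $w_0$, label them with the pairs $(i,j)$, $1\le i<j\le n$, in order of non-increasing $j$.

Call $k$ has bandwidth 1 and interval $J_k=[k,\,k+n-1]$. It runs from $w_0$ to the far end of the last ring $(i,j)$ with $j\ge k$. Thus $T=2n-1$, all calls are active in slot $n$, and call $k$ traverses ring $(i,j)$ exactly if $k\le j$. For $1\le i\le n$ we have
$$i\in J_k\iff k\le i,\qquad\qquad i+n-1\in J_k\iff k\ge i. \tag{1}$$

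All points have capacity $n$, with three exceptions in each ring $(i,j)$ for which $\{i,j\}$ is an edge of $\Gamma$:

- the first edge of the detour has capacity $\eta$ in slot $i$;
- the second edge of the detour has capacity $\eta$ in slot $j+n-1$;
- the direct edge has capacity 1 in slot $i+n-1$.

Figure 1 lists the consequences of (1) for such a ring.

| call | on the detour, uses a point of capacity $\eta$ | on the direct edge, uses the point of capacity 1 |
|---|---|---|
| $k<i$ | yes | no |
| $k=i$ | yes | yes |
| $i<k<j$ | no | yes |
| $k=j$ | yes | yes |

**Figure 1:** The calls traversing ring $(i,j)$ when $i$ and $j$ are adjacent.

**Lemma 1** *A set $U$ of calls has a feasible routing if and only if it is independent in $\Gamma$. For $\eta=1/2$, every set that can be routed with congestion $\alpha<2$ is independent.*

**Proof.** Let $U$ be independent. In each ring $(i,j)$, send the calls with $i<k<j$ over the detour and the others over the direct edge. By Figure 1, no point of capacity $\eta$ is used. A point of capacity 1 exists only if $i$ and $j$ are adjacent. It is used only by $U\cap\{i,j\}$, which then has at most one element. Capacity $n$ cannot be exceeded.

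Conversely, suppose that $U$ contains adjacent vertices $i<j$. If one of these calls takes the detour of ring $(i,j)$, a point of capacity $\eta$ has load at least 1. Otherwise a point of capacity 1 has load at least 2. The congestion is therefore at least $\min\{1/\eta,2\}$, which exceeds 1 and equals 2 for $\eta=1/2$. □

The construction has $R\le n/\eta$, $T<2n$ and $m<2n^2$. Hence $\max\{n,\sqrt m,R,T\}^{1-\varepsilon}\le n^{1-\varepsilon/2}$ for large $n$, and Zuckerman's theorem gives our main result.

**Theorem 1** *For every $\varepsilon>0$ and every rational $\eta\in(0,1)$, it is NP-hard to approximate TGCA on chains of triangles within $\max\{n,\sqrt m,R,T\}^{1-\varepsilon}$. This holds under all of the following restrictions together:*

- *Calls have one instance, bandwidth 1 and profit 1. They have the same source and duration, and they share a slot.*
- *Every edge has capacity $n$, except in at most one slot, where it has capacity 1 or $\eta$.*

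*For $\eta=1/2$, the bound also holds for algorithms that are allowed any congestion $\alpha<2$.*

After dividing by $n$, this is a network with unit capacities in which each edge carries at most one earlier reservation, lasting one slot. Without those reservations, the instance would be covered by the 18-approximation of [Erl02].

The construction also limits the partitioning method without any complexity assumption. If $\Gamma$ is complete, the routing in the proof of Lemma 1 carries all $n$ calls on admissible paths with congestion 2, but no two calls are feasible together. The linear program of Section 3.1 therefore has integrality gap at least $n/2$.

### 2.2 Equal Starting Times

If bandwidths may differ, the calls can have the same end nodes and the same starting time. Take a chain of $n$ triangles, numbered $1,\dots,n$. Put $\tau_k=n+1-k$. Call $k$ runs from $w_0$ to $w_n$, with bandwidth $2^k$ and interval $[1,\tau_k]$. The calls active in slot $\tau_k$ are $1,\dots,k$.

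Let $N_j$ consist of $j$ and its neighbors $i<j$ in $\Gamma$. In ring $j$, the direct edge has capacity $2^j$ in slot $\tau_j$. The first edge of the detour has capacity $2^k-1$ in slot $\tau_k$, for every $k\in N_j$. All other capacities are $2^{n+1}$, which exceeds the total bandwidth.

**Lemma 2** *A set $U$ of these calls has a feasible routing if and only if it is independent in $\Gamma$.*

**Proof.** In a feasible routing, the calls of $U\cap N_j$ take the direct edge of ring $j$. They are all active in slot $\tau_j$, where call $j$ alone fills that edge. So if $j\in U$, no smaller neighbor of $j$ is in $U$.

Conversely, let $U$ be independent. In ring $j$, route $U\cap N_j$ on the direct edge and the other calls on the detour. In slot $\tau_j$, the direct edge carries either call $j$ alone or a load of at most $\sum_{i<j}2^i<2^j$. For $k\in N_j$, the detour carries at most $\sum_{i<k}2^i=2^k-2$ in slot $\tau_k$. □

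Here $m=3n$ and $\log R\le n+1$, and all numbers have $O(n)$ bits.

**Theorem 2** *For every $\varepsilon>0$, it is NP-hard to approximate TGCA with arbitrary bandwidths on chains of triangles within $\max\{n,m,\log R\}^{1-\varepsilon}$. This holds even if all calls have one instance, profit 1, and the same end nodes and starting time.*

## 3 Trees and Trees of Rings

We now prove the upper bounds. The network is any cactus, and alternatives and profits are arbitrary. Let $h$ be the number of rings containing a point of capacity less than $b_{\max}$. Then $h\le m/3$, and $h=0$ for trees and under the no-bottleneck assumption.

### 3.1 Linear Programming Relaxation

There is a variable $x_{i,P}\ge0$ for each instance $i$ and each simple path $P$ admissible for it:
$$
\begin{aligned}
\text{(LP)}\qquad \max\ &\sum_{i,P}p_i\,x_{i,P}\\
\text{s.t.}\ &\sum_{i\in c}\sum_P x_{i,P}\le1 &&\text{for every call } c,\\
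&\sum_{(i,P)\text{ uses }(e,t)} b_i\,x_{i,P}\le B(e,t) &&\text{for every point }(e,t).
\end{aligned}
$$
An optimal solution with polynomial support is found by solving the equivalent flow formulation, with each instance confined to the edges it may use, and decomposing the flows into paths.

We divide the instances into classes. Class 0 contains those with $b_i\le B_{\min}/n$. Any other instance belongs to the class $k\ge1$ with $b_{\max}/2^k<b_i\le b_{\max}/2^{k-1}$. Let $\Lambda$ be the number of nonempty classes. Then $\Lambda=1$ for equal bandwidths, $\Lambda=O(\log s)$ under the no-bottleneck assumption, and $\Lambda=O(\log(sR))$ always.

The optimum of (LP) is at most the sum of the optima for the separate classes. We treat each class on its own and output the best result, losing a factor of $\Lambda$.

In class 0, the most profitable instances of all calls can be accepted together, which attains the LP value. So fix another class, let $z$ be its LP value, and scale bandwidths and capacities so that its bandwidths lie in $(1/2,1]$. A ring is *critical* if it now contains a point of capacity less than 1. At most $h$ rings are critical.

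### 3.2 Sampling from the LP Solution

Let $D=16+\lceil6\log s\rceil$. A point is *low* if its capacity is less than $8D$, and *high* otherwise.

**Lemma 3** *In polynomial time we can sample a set $S$ of instances on admissible paths, at most one per call, with expected profit at least $z/192$ and the following properties. Every low point is used by at most $D$ instances of $S$. Every high point has load at most $1/16$ of its capacity.*

**Proof.** Each call independently picks at most one routed instance, choosing $(i,P)$ with probability $x_{i,P}/96$. The load $X$ of a point of capacity $B$ is a sum of independent variables in $[0,1]$, with mean at most $B/96$.

Chernoff's bound gives $\Pr[X\ge a]\le2^{-a}$ for $a\ge6\,\mathbb E X$. With $a=\max\{B,8D\}/16$, this probability is at most $2^{-D/2}\le 2^{-8}s^{-3}$. If $X\ge a$ occurs at any of the $mT$ points, we return the empty set. Otherwise both properties hold, because bandwidths exceed $1/2$.

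Each instance alone is feasible, so $p_i\le z$, and every sample has profit at most $nz$. The expected profit is thus at least $z/96-mT\cdot2^{-8}s^{-3}\cdot nz\ge z/192$. □

Note that every high point has room for $4D$ further instances.

### 3.3 Solving the Partitioning Problem

It remains to split $S$ into few solutions, possibly changing routes, and to take the most profitable one. Alternatives need no more attention, since $S$ has at most one instance per call.

#### 3.3.1 Reduction to Bundles

A *bundle* is a subset of $S$ together with a connected subgraph $H$, a node $r$ and a slot $t_0$. All its paths lie in $H$ and contain $r$, and all its intervals contain $t_0$. It is *aligned* if all its intervals start at $t_0$.

**Lemma 4** *Suppose that every bundle can be split into $k$ sets, each routable within $H$ with congestion $\alpha$. Then $S$ can be split into $O(k\log^2s)$ solutions of congestion $\alpha$. If the assumption holds for aligned bundles and $S$ has $T'$ distinct starting times, then $O(kT'\log s)$ solutions suffice.*

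**Proof.** Group the instances whose intervals contain the middle slot, and recurse on the slots before and after it. The recursion has depth $O(\log s)$, and groups at the same depth are disjoint in time.

Independently, delete a node $r$ from the current connected graph $H$, initially $G$. Group the instances whose paths lie in $H$ and contain $r$, and recurse on the components of $H-r$. A cactus has treewidth at most 2, so it has at most three nodes whose deletion leaves components of at most half its size. Deleting such nodes one at a time gives depth $O(\log s)$. Graphs at the same depth are node-disjoint.

The intersection of a time group and a node group is a bundle. Two bundles with the same pair of depths cannot use a common point, so their $k$ sets can be merged by index. There are $O(\log^2s)$ pairs of depths. For the second statement, treat each starting time separately and use only the recursion on nodes. □

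#### 3.3.2 Conflicts in a Bundle

Fix a bundle. Cut each path at $r$ into one or two nonempty *legs* starting at $r$. A leg $a$ inherits the interval $J_a$ of its instance.

The *head* of a block of $H$ is its node closest to $r$. Every node $v\ne r$ is a non-head node of exactly one block, and we call the head of that block the *parent* of $v$. This defines a tree rooted at $r$. A leg that uses edges of a block enters at the head and follows an *arc* of the block to another node, its *exit*. The exits of a leg are precisely its end node and the ancestors of that node other than $r$.

For $v\ne r$, let $F(v)$ be the set of legs that have $v$ as an exit. These legs belong to distinct instances, so $|F(v)|\le n$. For each node other than $r$ that has children, declare one child $w$ with largest $|F(w)|$ to be *heavy*. A leg using a block $Q$ is *heavy in $Q$* if its exit is heavy, and *light in $Q$* otherwise.

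If a leg is light in a block with head $u\ne r$ and exit $w$, then $|F(w)|\le|F(u)|/2$. So each leg is light in at most $\lambda=1+\log n$ blocks, one of which has head $r$.

The heavy legs of $Q$, if there are any, form the set $F(w)$ for a single node $w$. There are two arcs from the head to $w$ if $Q$ is a ring, and one if it is an edge. A slot $t$ is *low for an arc* if $(e,t)$ is low for some edge $e$ of the arc. A heavy leg is *exposed in $Q$* if its interval contains a low slot of its own arc. It is *trapped in $Q$* if its interval contains a low slot of every arc from the head to $w$. Trapped legs are exposed. All these terms refer to the sampled routes.

**Lemma 5** *At most $4D$ legs are exposed in a block.*

**Proof.** An exposed leg is active in slot $t_0$. It is therefore active in the last low slot $\le t_0$ or in the first low slot $\ge t_0$ of its arc. Fix one low point for each arc and each of these slots. Every exposed leg uses one of these at most four points. □

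Two distinct legs $a,a'$ are in *conflict* in the following cases.

- **(C1)** In some block, $a$ is light and $a'$ is trapped.
- **(C2)** In some block, both are light and they use a common low point.
- **(C3)** For some $v\ne r$, both belong to $F(v)$, and at most $4D$ legs of $F(v)$ have an interval containing $J_a\cap J_{a'}$. We call $v$ a *witness*.
- **(C4)** Both are trapped in the same critical ring.

Two instances conflict if they have conflicting legs. The two legs of one instance share only the node $r$, so they never conflict.

**Lemma 6** *In polynomial time, a bundle can be split into $O(D\lambda)$ sets without conflicts (C1)–(C3), and into $O(D\lambda+D\sqrt h)$ sets without any conflicts.*

**Proof.** We orient the conflicts (C1)–(C3) so that at most $20D\lambda$ leave each leg $a$.

*Conflicts (C1).* Orient them away from the light leg. By Lemma 5, at most $4D\lambda$ leave $a$.

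*Conflicts (C2).* Suppose first that the common low point in $Q$ has a slot $\ge t_0$. Orient the conflict from $a$ to $a'$, where $J_a$ ends no later than $J_{a'}$. Consider the low points with slots $\ge t_0$ that $a$ uses in $Q$. Fix one whose edge comes first along the arc of $a$, and one whose edge comes last.

Both arcs start at the head, so their common edges form an initial or a final part of the arc of $a$. Hence $a'$ contains the edge of one of the two fixed points. It is also active in the slot of that point, since this slot lies between $t_0$ and the end of $J_a$. So there are at most $2D$ choices for $a'$. Slots $\le t_0$ are symmetric. In total, at most $4D\lambda$ such conflicts leave $a$.

*Conflicts (C3) with $J_a\subseteq J_{a'}$.* Orient them from $a$ to $a'$. For fixed $a$, all witnesses are exits of $a$. Let $v$ be the one closest to $r$. Every such $a'$ lies in $F(v)$ and has an interval containing $J_a$, so there are at most $4D$ of them.

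*Other conflicts (C3).* Let $v$ be the lowest common ancestor of the two end nodes. It is a witness, because $F(v)$ is contained in $F(v')$ for any witness $v'$. Either one leg ends at $v$, or the legs continue to different children of $v$. So one of them, say $a$, ends at $v$ or is light in a block with head $v$. Orient the conflict from $a$ to $a'$. Since $v\neq r$, there are at most $\lambda$ possible nodes $v$ for a given $a$.

Fix $a$ and $v$. Neither interval contains the other, so $J_{a'}$ either starts and ends earlier than $J_a$, or starts and ends later. Within each of these two kinds, the intersections $J_a\cap J_{a'}$ are nested. The smallest is contained in the intervals of all legs of that kind, so each kind has at most $4D$ members. At most $8D\lambda$ such conflicts leave $a$.

This gives the bound $20D\lambda$. An instance has at most two legs, so any $q$ instances span at most $40D\lambda q$ conflicts (C1)–(C3). By Lemma 5, the number of their pairs with a conflict (C4) is at most $\min\{q^2/2,\,8D^2h\}\le2qD\sqrt h$.

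Every subgraph of the conflict graph thus has a vertex of degree at most $80D\lambda+4D\sqrt h$, or at most $80D\lambda$ if (C4) is ignored. Repeatedly removing such a vertex and coloring greedily in reverse order proves the lemma. □

#### 3.3.3 Routing a Conflict-Free Set

**Lemma 7** *Let $U$ be a subset of the bundle without conflicts (C1)–(C3). Then $U$ can be routed within $H$ with congestion 2. It can be routed feasibly within $H$ if it also has no conflict (C4), or if the bundle is aligned.*

**Proof.** We treat each block $Q$ separately and change the arcs of exposed legs only. By Lemma 5, a high point receives at most $4D$ additional legs, so its capacity is respected. It remains to consider low points.

Move each leg that is exposed but not trapped to the other arc, where it uses no low point. Now only light and trapped legs use low points of $Q$. If $U$ has no trapped leg in $Q$, then by (C2) each low point is used by at most one leg. That leg is on its sampled, admissible route, so the capacity is respected.

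Otherwise, by (C1), $U$ has no light leg in $Q$. Let $w$ be the heavy exit. We claim:

> (∗) For distinct trapped legs $a,a'$ of $U$, some arc from the head to $w$ has no low slot in $J_a\cap J_{a'}$.

If this failed, every leg of $F(w)$ whose interval contains $J_a\cap J_{a'}$ would be trapped. By Lemma 5, $w$ would witness a conflict (C3).

If $Q$ is an edge, (∗) says that no low point is shared, and we are done. So let $Q$ be a ring with arcs $X$ and $Y$. Let $x^-$ be the last low slot $\le t_0$ of $X$ and $x^+$ the first low slot $\ge t_0$. Define $y^-$ and $y^+$ likewise, ignoring slots that do not exist.

Each trapped interval contains one of $x^-,x^+$ and one of $y^-,y^+$. By (∗), no two trapped legs of $U$ are active in the same such pair. Hence at most two of them are active in any one of these four slots, and therefore in any low slot of $X$ or $Y$. If they stay on their sampled arcs, each low point carries at most two legs, each of which fits by itself. This gives congestion 2.

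If the bundle is aligned, every trapped interval contains $x^+$ and $y^+$, so $U$ has only one trapped leg in $Q$. The same is true if $Q$ is critical and $U$ has no conflict (C4). In both cases the routing is already feasible.

Finally, suppose that $Q$ is not critical. Let $t^-$ be the later of $x^-,y^-$, and let $t^+$ be the earlier of $x^+,y^+$. Two trapped legs with a common low slot are both active in $t^-$ or both active in $t^+$. Thus there are at most two such pairs in $U$. A graph with at most two edges is bipartite, so we can assign the trapped legs to $X$ and $Y$ with each pair separated. Every low point then carries at most one leg, and its capacity is at least 1. □

#### 3.3.4 The Approximation Ratios

Lemmas 4, 6 and 7 split $S$ into $O((1+\sqrt h)\log^4s)$ feasible solutions, or into $O(\log^4s)$ solutions of congestion 2. With aligned bundles they give $O(T'\log^3s)$ feasible solutions, where $T'\le T$.

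For the bound in terms of $R$, we may assume that a critical ring exists, since otherwise there are no conflicts (C4). Then all scaled capacities are less than $R$, and by Lemma 3 each point is used by at most $R+D$ instances of $S$.

In a bundle, a block with head $r$ has at most two edges at $r$, and all instances are active in slot $t_0$. So at most $2(R+D)$ legs begin in that block. Legs that share an edge begin in the same block, so each instance shares an edge with at most $4(R+D)$ others. Greedy coloring splits the bundle into $O(R+D)$ sets of edge-disjoint admissible paths, and Lemma 4 applies again.

Taking the best solution and using Lemma 3, we obtain the following theorem.

**Theorem 3** *For TGCA on cacti, there are randomized polynomial-time algorithms with the following ratios, which also hold relative to (LP):*

1. *$O(\Lambda\log^4s\cdot\min\{1+\sqrt h,\,R,\,T\})$ in general;*
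2. *$O(\Lambda\log^4s)$ with congestion 2;*
3. *$O(\Lambda\log^3s)$ if all instances have the same starting time.*

*Here $\Lambda=1$ for equal bandwidths, $\Lambda=O(\log s)$ if $b_{\max}\le B_{\min}$, and $\Lambda=O(\log(sR))$ always. In particular, the ratio is $O(\Lambda\log^4s)$ on trees, and $O(\log^5s)$ on all cacti if $b_{\max}\le B_{\min}$.*

Ratio $n$ is attained by accepting one most profitable instance. Together with parts 1 and 2, this shows that the four exponents and the congestion bound in Theorem 1 are best possible unless NP ⊆ BPP. Under the same assumption, neither $\eta<1$ nor the rings can be dropped from that theorem. Part 3 matches the dependence on $R$ in Theorem 2.

## 4 Conclusion

With time-varying capacities, call admission in trees of rings contains the independent set problem, even for equal bandwidths and one earlier reservation per edge. For equal bandwidths, our bounds determine the approximability in each of $n$, $m$, $R$ and $T$, up to $\varepsilon$ in the exponent and polylogarithmic factors. They also suggest a precaution: if earlier reservations always leave room for one request of maximum bandwidth on every edge, the next batch admits a polylogarithmic ratio.

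The lower bounds rely on capacities that change over time. They do not show that the constants of [Erl02] are optimal for fixed capacities. We have not optimized the powers of $\log s$ in Theorem 3, and the right power under the no-bottleneck assumption is left open. It would also be interesting to determine the least congestion that permits a polylogarithmic ratio for equal bandwidths in outerplanar networks.
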